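# Interactive Search with Bounded-Order Consistency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interactive search finds a user's favorite tuple by asking the user to compare tuples of the dataset. Its guarantees usually assume a linear utility function. That assumption amounts to an infinite list of cancellation conditions, where the condition of order $L$ says that no $L$ of the user's choices cancel out. We ask how many questions are needed when the user has a strict ranking that satisfies only the conditions up to order $L$.**

We first consider users who rank all combinations of $d$ categorical attributes with $s$ values each. For fixed $d$ and $L\ge2$, we show that $\Omega(s^{d/(4L+1)})$ questions are necessary and $\tilde O(s^{\lceil d/2\rceil})$ suffice. We then consider users who rank only the dataset. For a fixed number of categorical attributes with cardinalities $s_i$ summing to $S$, and a fixed number of numerical attributes with $O(\log S)$ bits, the optimal worst-case number of questions is
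$$S+L\prod_i\sqrt{\max(1,s_i/L)}$$
up to a factor $O(S^\varepsilon)$, for every $L$ between a sufficiently large constant and $S$. The upper bound comes from a theorem for arbitrary finite domains, which bounds the number of questions by the size of the largest Sidon subset of a lower order. We count questions only and do not bound running time.

***Index Terms*—user interaction, categorical attribute, cancellation condition, Sidon set**

## I. Introduction

Suppose that Bob is choosing a laptop from a catalogue of $n$ models, each with a brand, a color and a price. A search system shows him two models at a time until it can name his favorite. Wang, Wong and Xie [1] formulated this problem for datasets with both categorical and numerical attributes.

To ask fewer than $n-1$ questions, the system must prune models that Bob has never rejected, so it must assume something about him. Table I shows a typical inference, with brands $A_i$ and colors $B_j$. The two columns contain the same values, so no linear utility produces all three rows. After the first two answers, the system prunes $(A_3,B_1)$.

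Table I: Three choices that cancel

| | Chosen | Rejected |
|---|---|---|
| First answer | $(A_1,B_2)$ | $(A_2,B_1)$ |
| Second answer | $(A_2,B_3)$ | $(A_3,B_2)$ |
| Excluded answer | $(A_3,B_1)$ | $(A_1,B_3)$ |

Call a user *$L$-consistent* if no $L$ or fewer choices cancel in this way. A ranking comes from a linear utility exactly when it is $L$-consistent for every $L$ [2]. Low orders are mild requirements. High orders constrain very long combinations of choices.

Known algorithms for categorical data lie at the two ends of this scale. Let $s_1,\dots,s_d$ be the cardinalities and $S$ their sum. The rules of *SP-Tree* [1] need only order 2, imposed on all combinations of values, and it asks $O(s_1+\prod_{i\ge2}s_i^2)$ questions. The derivation rules of *GE-Graph* [1] need only order 4, and it asks $O(n)$ questions. Cohen-Addad et al. [3] use full linearity and ask only $O(S\log^2S\log n)$ questions. How much linearity does this saving require?

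We answer the question for a fixed number of attributes. When consistency is imposed on the dataset, a large constant order leads to about $S+\sqrt{s_1\cdots s_d}$ questions. With three or more attributes of equal cardinality, $S^{1+o(1)}$ questions suffice if and only if $L\ge S^{1-o(1)}$.

**Contributions.**

- For an arbitrary finite domain of mixed tuples, Sidon subsets give a lower bound on the number of questions. We prove a converse with a small loss in the exponent and a larger order of consistency (Theorems 1 and 4). This is our main technical result.
- For a fixed number of attributes, with numerical values of $O(\log S)$ bits, we determine the number of questions up to $O(S^\varepsilon)$ for every order between a large constant and $S$ (Theorem 5).
- For users who rank all combinations of categorical values, no constant order gives a bound polynomial in $d$ and $S$ (Theorem 3). Under the assumption that *SP-Tree* needs, $\tilde O(s^{\lceil d/2\rceil})$ questions suffice when all cardinalities equal $s$ (Theorem 2).

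Section II reviews related work, and Section III defines the problem. Section IV treats users who rank all combinations, and Section V treats the general case. Section VI concludes. All proofs are in the Appendix.

## II. Related Work

The lower bound that matches *SP-Tree* in [1] uses a dataset whose tuples all differ in the first attribute. It therefore covers only the case in which $s_1$ dominates. For linear users, Kane, Lovett, Moran and Zhang [4] introduced the inference dimension. Kane, Lovett and Moran [5] bounded it for sparse integer vectors, and [3] adapted the method to optimization. Our sampling loop and its derandomization follow these papers. We also take from [4], [5] the observation that a linear relation whose partial sums are at most one in absolute value yields an inference. Their pigeonhole argument produces relations that can involve as many tuples as the dimension, or more. We need such relations with few terms.

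Cancellation conditions are classical in measurement theory [2]. Fishburn [6] studied the order at which they force an additive representation on a finite set. Belahcene et al. [7] used cancellation to justify inferred preferences, and showed that finding a shortest justification is NP-complete. Our concern is the number of questions needed to find the best tuple.

Short dependencies among sparse vectors are the subject of Feige's hypergraph Moore bound [8]. It was proved up to logarithmic factors in [9], [10] and recently in full [11], [12]. Our Lemma 4 is a signed version for unequal cardinalities, and its proof adapts the decomposition and edge deletion of [9], [10]. A short dependency need not allow any pruning, because its signs need not fit the user's ranking. Lemma 3 overcomes this obstacle.

## III. Problem Definition

### A. Terminologies

A *domain* $\mathcal U$ is a finite set of tuples, and a *dataset* is a subset $\mathcal D\subseteq\mathcal U$ of size $n\ge2$. We represent a tuple $p$ by a vector $x(p)$, with one 0/1 coordinate for each categorical value and one real coordinate for each numerical attribute. A linear utility is a linear function of $x(p)$. A *user* is a strict total order $\succ$ on $\mathcal D$.

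**Definition 1.** An order is *$L$-consistent* if there are no comparisons $a_1\succ b_1,\dots,a_k\succ b_k$, with $1\le k\le L$ and repetitions allowed, such that $\sum_jx(a_j)=\sum_jx(b_j)$.

**Definition 2.** A set of tuples is *$L$-Sidon* if, for each $k\le L$, different multisets of $k$ of its tuples have different vector sums. Let $\alpha_L(\mathcal U)$ be the largest size of an $L$-Sidon subset of $\mathcal U$.

**Example 1.** The six tuples of Table I form a 2-Sidon set that is not 3-Sidon. An order on them containing all three rows is 2-consistent but not 3-consistent. □

### B. The Search Problem

A question shows two tuples of $\mathcal D$, and the user names the preferred one.

**Problem 1.** Given $\mathcal D$ and $L$, find the favorite tuple of an $L$-consistent user with the fewest questions.

Let $Q_L(\mathcal U)$ be the optimal worst-case number of questions over all datasets $\mathcal D\subseteq\mathcal U$.

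**Theorem 1.** On an $L$-Sidon dataset, an algorithm that is correct for all $L$-consistent users asks at least $n-1$ questions, whichever user it meets. Hence $Q_L(\mathcal U)\ge\alpha_L(\mathcal U)-1$.

Our upper bounds are deterministic. Our lower bounds also hold for randomized algorithms that never err.

## IV. Users Who Rank All Combinations

In this section all attributes are categorical. A user is *fully $L$-consistent* if the ranking extends to an $L$-consistent total order on $[s_1]\times\dots\times[s_d]$. For $L=2$ this is mutual preferential independence: a comparison does not depend on the values that the two tuples share. We first describe algorithm *Sieve*, which Section V also uses.

### A. Information Maintenance

A *list* is a sequence of distinct tuples, read from best to worst. A *cover rule* specifies which tuples each list *covers*. A list must cover its own members and everything covered by any of its sublists.

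- The rule is *sound* if, whenever a list is sorted by the user's preference, no covered tuple is preferred to its first member.
- The rule has *capacity $m$* if every list of $m$ tuples has a member that is covered by the part preceding it.

For the present case, split the attributes into two groups. Call the value combinations of the first group *rows* and those of the second *columns*, and let $\nu$ be their total number. Each tuple is then an edge between a row and a column. A walk along edges of a list is *improving* if each edge comes earlier in the list than the edge walked before it. Under the *walk rule*, a list covers $q$ if it contains $q$, or if two improving walks, starting at the row and the column of $q$, end at the same vertex. Empty walks are allowed.

**Lemma 1.** The walk rule is sound for fully 2-consistent users and has capacity $\lfloor\frac12\nu\log_2\nu\rfloor+1$.

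### B. Tuple Selection

Let $\mathcal C$ be the set of remaining candidates, and let the rule have capacity $m$. A set $R\subseteq\mathcal C$ is a *net* if every list of fewer than $m$ candidates that covers $R$ also covers at least half of $\mathcal C$.

```
Algorithm 1: Sieve
Input: a dataset D and a cover rule of capacity m
C ← D
while C is not empty do
    Choose a smallest net R ⊆ C
    Sort R by asking the user
    Compare the head of R with the best tuple found so far
    Remove from C all tuples covered by the sorted list
return the best tuple found
```

### C. Analysis

**Lemma 2.** *Sieve* asks $O(m\log^3n)$ questions for every strict total order. If the rule is sound, it returns the favorite tuple.

**Theorem 2.** The favorite tuple of a fully 2-consistent user can be found with $O(\nu\log\nu\log^3n)$ questions. If all $s_i=s$, we can take $\nu\le2s^{\lceil d/2\rceil}$.

Thus two attributes need only $\tilde O(S)$ questions, even without linearity. With many attributes, the exponent must grow with $d$.

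**Theorem 3.** Fix $d$ and $L$, and let all $s_i=s$. For large $s$, there is a dataset on which every algorithm that is correct for fully $L$-consistent users asks $\Omega(s^{\lceil d/(4L+1)\rceil})$ questions.

## V. Users Who Rank Only the Dataset

We now return to Problem 1 and allow numerical attributes.

### A. Information Maintenance

A list *$L$-covers* $q$ if
$$c\,\bigl(x(p)-x(q)\bigr)=\sum_{j=1}^k\bigl(x(a_j)-x(b_j)\bigr)\tag{1}$$
for some integers $c\ge1$ and $k\ge0$ with $c+k\le L$. Here $p$ and all $a_j,b_j$ belong to the list, and each $a_j$ precedes $b_j$. This rule is sound for $L$-consistent users. Indeed, if $q\succ p$, then $c$ copies of this comparison cancel the $k$ others.

A *relation* is a nonzero integer vector $\lambda$, indexed by tuples, with $\sum_p\lambda_p=0$ and $\sum_p\lambda_px(p)=0$. It is an *$(\ell,H)$-relation* if it has at most $\ell$ nonzero entries, each of absolute value at most $H$. Relations make no reference to a ranking. The next lemma turns them into pruning steps for every ranking.

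**Lemma 3.** For every $\varepsilon\in(0,1]$ and integer $H\ge1$ there is a constant $C$ with the following property. Let $\alpha,\ell\ge1$ be integers, and suppose that every set of more than $\alpha$ tuples of $\mathcal U$ supports an $(\ell,H)$-relation. Then the $C\ell$-cover rule has capacity at most $C\alpha^{1+\varepsilon}$.

The proof subtracts two similar relations to obtain one with bounded partial sums along the ranking. It then averages several of these, supported in different parts of the ranking, to bring the partial sums down to one.

### B. Analysis

**Theorem 4.** For every $\ell\ge1$ and $\varepsilon>0$ there are $L$ and $C$, depending only on $\ell$ and $\varepsilon$, such that every finite domain satisfies
$$\alpha_L(\mathcal U)-1\;\le\;Q_L(\mathcal U)\;\le\;C\,\alpha_\ell(\mathcal U)^{1+\varepsilon}\log^3|\mathcal U|.$$

This theorem allows any number of attributes and any numerical precision. Its two sides refer to different orders. For product domains, that difference costs little.

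Fix $d\ge1$, $d'\ge0$ and $\kappa>0$. The *standard domain* consists of all tuples with $d$ categorical attributes of cardinalities $s_1,\dots,s_d$ and $d'$ integer attributes in $[0,S^\kappa]$. Hidden constants may depend on $d,d',\kappa$ and $\varepsilon$. Put
$$\Phi_L=S+L\prod_{i=1}^d\sqrt{\max(1,s_i/L)}.$$

**Lemma 4.** For every $\gamma>0$ there is a constant $c_1$ such that, for large $S$ and $1\le\ell\le S$, any $S^\gamma\Phi_\ell$ or more tuples of the standard domain support a $(4c_1\ell,2)$-relation.

**Theorem 5.** The standard domain has an $L$-Sidon subset of size $\Omega(\Phi_L)$ for every $1\le L\le S$. For every $\varepsilon>0$ there is a constant $L_0$ such that, whenever $L_0\le L\le S$,
$$\Omega(\Phi_L)\;\le\;Q_L(\mathcal U)\;\le\;O(S^\varepsilon\Phi_L).$$

**Example 2.** Take four categorical attributes with $s$ values each and $L_0\le L\le s$. The optimal number of questions is $s^2/L$, up to $O(s^\varepsilon)$. □

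On categorical data, each derivation rule of *GE-Graph* is an instance of 4-consistency. By Theorems 1 and 5, it asks $\Omega(\sqrt{s_1\cdots s_d})$ questions on some dataset. This holds even for linear users, and however many batches of derivations it performs.

*Sieve* also tolerates small interactions between attributes, with a loss that does not depend on the cardinalities.

**Corollary 1.** Let $\mathcal D$ lie in the standard domain. Suppose that the user ranks it by a function $F$ with $|F-f|\le\delta$ for some linear $f$. Then $O(S^\varepsilon(S+\sqrt{s_1\cdots s_d}))$ questions suffice to find a tuple $p$ with $F(p)\ge\max_{\mathcal D}F-2L_0\delta$.

## VI. Conclusion

For a fixed number of attributes with $O(\log S)$-bit numerical values, we determined the cost of search up to $O(S^\varepsilon)$ at every sufficiently large order of consistency up to $S$. The results are theoretical. The constants are large, and we ran no experiments. It remains open to remove the factor $S^\varepsilon$, to settle small orders such as $L=4$, and to close the gap between Theorems 2 and 3.

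## Appendix: Proofs

**Proof of Theorem 1.** Every order on an $L$-Sidon set is $L$-consistent. Otherwise the multisets $\{a_j\}$ and $\{b_j\}$ of a violation would be equal. Their best member would then be some $b_j$, contradicting $a_j\succ b_j$.

After fewer than $n-1$ questions, some tuple other than the output has never been rejected. Moving it to the top gives an order with the same answers, for which the output is wrong. □

**Proof of Lemma 1.** Full 2-consistency gives one order on rows that is valid in every column, and one order on columns that is valid in every row. Consecutive edges of an improving walk share a row or a column, so the other coordinate improves. Hence neither coordinate gets worse along the walk.

Suppose that improving walks from the two ends of $q$ meet. At least one is nonempty. Let $p$ be the best of their last edges, all of which contain the meeting vertex. The row and column of $p$ are at least as good as those of $q$, so $q\not\succ p$. This proves soundness.

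For the capacity we use a counting argument of the kind familiar from gossip problems. Add the edges in list order, and let $Z(v)$ be the set of vertices reachable from $v$ by improving walks. A new edge $uv$ can only be the first edge of such a walk. It therefore replaces both $Z(u)$ and $Z(v)$ by their union and changes no other set. If the edge is not already covered, these two sets are disjoint, and $\sum_v\log_2|Z(v)|$ grows by at least 2. This sum starts at 0 and never exceeds $\nu\log_2\nu$. □

**Proof of Lemma 2.** Draw $\lceil m\log_2n\rceil$ candidates independently and uniformly. A list that covers less than half of $\mathcal C$ covers the whole sample with probability at most $n^{-m}$. There are fewer than $n^m$ lists of length below $m$, so a net of at most this size exists.

Scan the sorted net, and keep each tuple that is not covered by those kept before it. By the capacity bound, fewer than $m$ tuples are kept. They cover $R$, so they cover at least half of $\mathcal C$, and so does the sorted net. There are thus $O(\log n)$ rounds of $O(m\log^2n)$ questions each. If the rule is sound, no removed tuple is preferred to the output. □

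**Proof of Theorem 2.** Combine Lemmas 1 and 2. For equal cardinalities, split the attributes as evenly as possible. □

**Proof of Theorem 3.** We use Reed–Solomon codewords and their squares. Let $k=\lfloor(d-1)/(4L+1)\rfloor$, so that $d>(4L+1)k$ and $k+1=\lceil d/(4L+1)\rceil$. View tuples as vectors in $\{1,\dots,s\}^d$. Let $P_j\subseteq\mathbb R^d$ consist of the evaluations at $1,\dots,d$ of real polynomials of degree at most $j$.

Take $\mathcal D=\{1,\dots,s\}^d\cap P_k$. Polynomials with positive integer coefficients at most $s/((k+1)d^k)$ show that $|\mathcal D|=\Omega(s^{k+1})$.

Write $z\sim z'$ if $z-z'\in P_k$ and $z^2-z'^2\in P_{2k}$, where squares are coordinatewise. The pair $(z\bmod P_k,\ z^2\bmod P_{2k})$ is a linear function of $x(z)$. Composing it with a generic linear functional gives a linear utility $f$ with $f(z)=f(z')$ exactly when $z\sim z'$.

Let $\mathcal F$ be the set of rational functions with numerator of degree at most $2k$ and denominator of degree at most $k$. Two distinct members agree at no more than $3k$ points. Call $\phi\in\mathcal F$ the *label* of $z$ if $z_i=\phi(i)$ for at least $d-k$ indices $i$. Since $d>5k$, a tuple has at most one label. Each tuple of $\mathcal D$ is labeled by its polynomial.

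Suppose that $z\sim z'$ and $z\ne z'$. Let $g\ne0$ and $h$ be the polynomials giving $z-z'$ and $z^2-z'^2$. Wherever $g$ does not vanish, $z$ agrees with $(h+g^2)/(2g)$ and $z'$ agrees with $(h-g^2)/(2g)$. So both tuples have labels, and the labels differ.

Now take any order on $\mathcal D$ and extend it to an order on all labels that occur. Rank all tuples by $f$, breaking ties by label. This total order extends the given one, because $f$ is constant on $\mathcal D$.

Suppose that at most $L$ comparisons $a_j\succ b_j$ cancel. Then $f(a_j)=f(b_j)$ for all $j$. Renumber so that $a_1$ has the highest label $\phi$ among the $a_j$. Each $b_j$ has a label other than $\phi$, so it agrees with $\phi$ at no more than $4k$ indices. But $a_1$ agrees with $\phi$ at $d-k>4kL$ indices or more. Some value of $a_1$ therefore occurs in no $b_j$, a contradiction.

Every order on $\mathcal D$ is thus fully $L$-consistent. As in Theorem 1, $|\mathcal D|-1$ questions are needed. □

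**Proof of Lemma 3.** Define the constants
$$E=\lceil8/\varepsilon\rceil,\qquad G=2EH,\qquad J=2G,\qquad t=EGJ.$$
Let $\beta$ be the least positive integer with $\beta^{t(1-2/E)}\ge216HtJ^{t+1}\alpha$, and put
$$K=18H\beta t\,(3\beta^t)^{1/E},\qquad w=2(2\beta t+3)^{GJ}+1,\qquad m=w\beta^t.$$
Since $K\le54Ht\beta^{2t/E}$, we have
$$\beta^t\ge2J^{t+1}K(\alpha+1).\tag{2}$$
Also $m=O(\beta^{t(1+1/E)})=O(\alpha^{(E+1)/(E-2)})=O(\alpha^{1+\varepsilon})$, with constants depending only on $\varepsilon$ and $H$.

Take any list of $m$ tuples and cut it into $\beta^t$ consecutive *windows* of size $w$. Make these the leaves of a complete $\beta$-ary tree of depth $t$, and identify each node with the set of tuples below it. Write $\lambda(I)=\sum_{p\in I}\lambda_p$.

Call a relation *tame* if it has at most $2\ell$ nonzero entries and the list can be partitioned into nodes, called *blocks*, on each of which it has sum zero and $\ell_1$-norm at most $G$.

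*Step 1: Every set $X$ with at most one tuple per window and $|X|\ge K(\alpha+1)$ supports a tame relation.*

Let $N_k$ count the $(\ell,H)$-relations on $X$ with exactly $k$ nonzero entries. Suppose that $N_k\le(K/2)^k$ for all $k$. Keep each tuple of $X$ independently with probability $1/K$, and then delete one tuple from each surviving relation. The remaining set supports no $(\ell,H)$-relation. Its expected size is at least $\alpha+1-\sum_{k=1}^{\ell}2^{-k}>\alpha$, a contradiction. So we can fix $k$ with $N_k>(K/2)^k$.

For each of these $N_k$ relations, call a node *heavy* if it contains more than $E$ tuples of the support, and *light* otherwise. Leaves are light, so the maximal light nodes partition the list. The *signature* of the relation consists of its set of heavy nodes and its sums on the maximal light nodes.

The minimal heavy nodes determine all heavy nodes. They are disjoint, so there are at most $k/E$ of them, which gives at most $(3\beta^t)^{k/E}$ choices. Given this choice, there are at most $\beta tk$ maximal light nodes. The sums on them are determined by a multiset of $k$ pairs (node, coefficient). The number of such multisets is at most
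$$\binom{2H\beta tk+k}{k}\le(9H\beta t)^k.$$
There are thus at most $(K/2)^k$ signatures, and two different relations share one. Their difference is tame, with the maximal light nodes as blocks.

*Step 2: Many tuples end $J$ separated tame relations.*

The *left nodes* of a window $W$ are the left siblings of the nodes on the path from the root to $W$. There are at most $\beta t$ of them, and they partition the part of the list before $W$.

Call $q\in W$ *good* if there are tame relations $\lambda^{q,1},\dots,\lambda^{q,J}$ such that:

- each has $q$ as the last tuple of its support and involves no other tuple of $W$;
- each left node of $W$ meets the support of at most one of them.

We show that at least half of the tuples are good. Independently give every non-root node a uniform color in $\{1,\dots,J\}$, and choose a uniform representative in every window. For a node $I$, let $X_I$ contain the representative of each window $W\subseteq I$ for which all nodes $N$ with $W\subseteq N\subsetneq I$ have color 1. Let $X$ be this set for the root. Then $\Pr[q\in X]=1/(wJ^t)$.

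Say that $q\in X$ *fails* if it is not the last tuple of any tame relation supported on $X$. The failing tuples support no tame relation, so by Step 1 there are fewer than $K(\alpha+1)$ of them. Put $\pi_q=\Pr[q\text{ fails}\mid q\in X]$. By (2),
$$\sum_q\pi_q\le wJ^tK(\alpha+1)\le m/(2J).$$
Hence at least $m/2$ tuples have $\pi_q<1/J$.

Fix such a tuple $q\in W$. Let $X^{(j)}$ consist of $q$ and the sets $X_I$ for the left nodes $I$ of $W$ that have color $j$. Each $X^{(j)}$ is distributed as the part of $X$ up to $q$, conditioned on $q\in X$. By the union bound, with positive probability all $J$ sets support a tame relation ending at $q$. So $q$ is good.

*Step 3: Two good tuples give a cover.*

Fix a window $W$ with at least $w/2$ good tuples. Let $\lambda=\lambda^{q,j}$ for one of them, and let $N$ be its block containing $W$. A left node $I$ is either contained in $N$ or disjoint from it. In the second case $I$ is a union of blocks, since a block strictly containing $I$ would contain $W$. It follows that

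- (a) $|\lambda_q|+\sum_I|\lambda(I)|\le G$, where $I$ ranges over the left nodes;
- (b) the sum of $\lambda$ over any initial segment of a left node has absolute value at most $G$.

The *type* of $q$ records $\lambda^{q,j}_q$ and all sums $\lambda^{q,j}(I)$, for every $j$. By (a), there are at most $(2\beta t+3)^{GJ}<w/2$ types. So two good tuples $q'$ and $q$ of $W$, with $q'$ earlier, have the same type. Put $c_j=\lambda_q^{q,j}=\lambda_{q'}^{q',j}$, so that $1\le|c_j|\le G$. Define $\mu$ by
$$\frac1J\sum_{j=1}^J\frac{\lambda^{q,j}-\lambda^{q',j}}{c_j}=e_q-e_{q'}+\mu,$$
where $e_p$ is the unit vector of tuple $p$.

The vector $\mu$ is supported before $W$ and sums to zero on every left node. On each left node, at most two of the $2J$ relations are nonzero. By (b), every partial sum of $\mu$ along the list has absolute value at most $2G/J=1$. Moreover $\sum_p\mu_px(p)=x(q')-x(q)$, so $\mu\ne0$.

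Let $p_1,\dots,p_v$ be the support of $\mu$ in list order, where $v\le4J\ell$. Put $h_i=\mu_{p_1}+\dots+\mu_{p_i}$. Since $h_v=0$, summation by parts gives
$$x(p_1)-x(q)=\sum_{i<v}(1+h_i)\bigl(x(p_i)-x(p_{i+1})\bigr)+\bigl(x(p_v)-x(q')\bigr).$$
All coefficients lie in $[0,2]$, and they become integers after multiplication by $c=J\cdot G!$. We obtain an identity of the form (1) with $c+k\le2cv\le8cJ\ell$. Every tuple in it other than $q$ precedes $q$. Hence $q$ is $8cJ\ell$-covered by the preceding part of the list. □

**Proof of Theorem 4.** We may assume $\varepsilon\le1$. A set that is not $\ell$-Sidon supports a $(2\ell,\ell)$-relation. Apply Lemma 3 with $\alpha=\alpha_\ell(\mathcal U)$, and then Lemma 2. The lower bound is Theorem 1. □

**Proof of Lemma 4.** Let $K=S^\gamma$ and $|X|\ge K\Phi_\ell$. Put
$$\ell_i=\min(\ell,s_i),\qquad r_i=s_i/\ell_i,\qquad r_T=\prod_{i\in T}r_i,\qquad r=r_{[d]}.$$
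Then $\Phi_\ell=S+\ell\sqrt r$. Let $i_0$ be the first index with $r_1\cdots r_{i_0}\ge\sqrt r$. The products of $r_i$ over $i<i_0$ and over $i>i_0$ are both at most $\sqrt r$.

*Decomposition.* For $T\ni i_0$, let $g_T=\lceil\sqrt r/r_T\rceil+1$. Repeatedly choose a largest $T\ni i_0$ on which some $g_T$ remaining tuples agree, and remove these tuples as a *class*. At the end, at most $s_{i_0}(g_{\{i_0\}}-1)\le\Phi_\ell$ tuples remain. So the classes of some fixed $T$ contain at least $K\Phi_\ell/2^d$ tuples. We keep only these classes.

By the choice of a largest set, for every $Y\subseteq[d]\setminus T$, at most $\sqrt r/r_{T\cup Y}+2$ tuples of a class agree with a given tuple on $Y$. Let $U_1$ and $U_2$ be the attributes outside $T$ that lie before and after $i_0$. Then $r_{T\cup U_1}\ge\sqrt r$ and $r_{T\cup U_2}\ge\sqrt r$.

*The graph.* A *state* $y$ consists of a sequence $y_i\in[s_i]^{\ell_i}$ for each $i\notin T$. Form a bipartite multigraph on two copies of the set $\mathcal Y$ of states. An edge is specified by:

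- an ordered pair $(a,b)$ of distinct tuples in one class;
- one position in each sequence;
- a left state $y$ and a right state $y'$ that agree outside these positions.

At the chosen positions, $y$ must show the values of $a$ on $U_1$ and of $b$ on $U_2$. The state $y'$ must show those of $b$ on $U_1$ and of $a$ on $U_2$.

Let $\psi(y)$ count the occurrences of each categorical value in $y$, with a plus sign on $U_1$ and a minus sign on $U_2$. Then $\psi(y)-\psi(y')$ is the categorical part of $x(a)-x(b)$.

Each ordered pair gives $|\mathcal Y|r_T/r$ edges, and each tuple has at least $\sqrt r/r_T$ partners. So there are at least $K\ell|\mathcal Y|/2^d$ edges.

*Edge deletion.* Choose a uniform edge, and condition on its pair $(a,b)$ and its positions. The other entries of its states are independent and uniform. The expected number of edges with the same left endpoint and the same first tuple is at most
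$$\prod_{i\in U_1}\Bigl(1+\frac1{r_i}\Bigr)\sum_{b'}\prod_{i\in U_2}\Bigl(\mathbf 1[b'_i=b_i]+\frac1{r_i}\Bigr)\le2^{|U_1|}\sum_{Y\subseteq U_2}\frac{\sqrt r/r_{T\cup Y}+2}{r_{U_2\setminus Y}}\le3\cdot2^d,$$
where $b'$ ranges over the class. The same bound holds for either endpoint and either tuple.

Delete every edge for which one of these four counts exceeds $24\cdot2^d$. By Markov's inequality, at least half of the edges remain. Each tuple now occurs on at most $c_0=48\cdot2^d$ edges at any vertex. Pass to a nonempty subgraph of minimum degree at least $\Delta=K\ell/2^{d+2}$.

*Counting walks.* Let $c_2=d+d'(\kappa+2)$, $c_1=\lceil2c_2/\gamma\rceil$ and $u=c_1\ell$. For large $S$ we have $\Delta\ge4uc_0$. So at least $(\Delta/2)^u$ walks of length $u$ start at a fixed left vertex and use $2u$ distinct tuples.

To each walk assign a vector $P$, by adding $e_a-e_b$ for each step from left to right and $e_b-e_a$ for each step back. Its entries lie in $\{0,\pm1\}$ and sum to zero. A given $P$ arises from at most $(2uc_0)^u$ walks. For large $S$, the number of distinct vectors is therefore at least
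$$\bigl(\Delta/(4uc_0)\bigr)^u>S^{\gamma u/2}\ge S^{c_2\ell}.$$
The categorical part of $\sum_pP_px(p)$ telescopes, so it is determined by the last state of the walk. Hence this sum takes at most $|\mathcal Y|(2uS^\kappa+1)^{d'}\le S^{c_2\ell}$ values. Two distinct vectors have the same sum, and their difference is a $(4u,2)$-relation. □

**Proof of Theorem 5.** *Lower bound.* Tuples with distinct values in the largest attribute form an $L$-Sidon set of size at least $S/d$. Let $A=\{i:s_i>L\}$. If $|A|\le1$, then $\Phi_L\le2S$ and we are done.

Otherwise put $r=\prod_{i\in A}(s_i/L)$. Draw $n=\lfloor L\sqrt r/(e\,8^{d/2})\rfloor$ tuples with independent uniform categorical values and all numerical values zero. Call a set of $k$ draws *bad* if no categorical value occurs in it exactly once. In each attribute, at least $k/2$ draws of a bad set repeat an earlier value. This has probability at most $(4k/s_i)^{k/2}$.

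Since $|A|\ge2$, for $2\le k\le2L$ the expected number of bad $k$-sets is at most
$$\Bigl(\frac{en}{k}\prod_{i\in A}\sqrt{4k/s_i}\Bigr)^k\le\Bigl(\frac{en\,8^{d/2}}{2L\sqrt r}\Bigr)^k\le2^{-k}.$$
So some outcome has no bad set of these sizes. Its tuples are distinct, and any $2L$ or fewer of their vectors are linearly independent. They thus form an $L$-Sidon set. The larger of our two sets has size $\Omega(\Phi_L)$, and Theorem 1 applies.

*Upper bound.* We may assume that $\varepsilon\le1$ and that $S$ is large. Apply Lemma 4 with $\gamma=\varepsilon/4$. Then apply Lemma 3 with $H=2$, with $\alpha=\lceil S^\gamma\Phi_\ell\rceil\le S^{d+4}$, and with $\varepsilon/(4(d+4))$ in place of $\varepsilon$. This gives a constant $L_0$ such that, for all $1\le\ell\le S$, the $L_0\ell$-cover rule has capacity $O(S^{\varepsilon/2}\Phi_\ell)$.

Take $\ell=\lfloor L/L_0\rfloor$, so that $\Phi_\ell\le(2L_0)^{d/2}\Phi_L$. Since $\log n=O(\log S)$, Lemma 2 gives the claimed bound. □

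**Proof of Corollary 1.** Run *Sieve* with the $L_0$-cover rule. The question bound in the preceding proof holds for every total order. If $q$ is removed through (1), then $f(a_j)-f(b_j)\ge-2\delta$ for each $j$. Hence
$$F(q)-F(p)\le2\delta+2k\delta/c\le2L_0\delta.$$
The output is at least as good as $p$, which proves the claim. □
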